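\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\def\0{\mathbf{0}}
\def\1{\mathbf{1}}
\def\Fix{\mathrm{Fix}}
\def\R{\mathbb{R}}
\def\ZF{\mathsf{ZF}}
\def\ZFC{\mathsf{ZFC}}
\def\AC{\mathsf{AC}}
\def\DC{\mathsf{DC}}
\def\CL{\mathsf{CL}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cC{\mathcal{C}}
\DeclareMathOperator{\ran}{ran}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\title{The axiom of choice in fixed point theorems for C-ascending and V-ascending correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed point theorems of Veinott--Zhou, Abian--Brown and Markowsky are provable without the axiom of choice. Assuming that $\ZF$ is consistent, we show that none of Yu's four multivalued generalizations is provable even from dependent choice, and we find the exact strength of three of them. The theorem for C-ascending correspondences and the multivalued Abian--Brown theorem are equivalent to the axiom of choice. The theorem for V-ascending correspondences is equivalent to the strictly weaker principle that chain-complete lattices are complete. In a model of dependent choice, we construct an ascending correspondence on a complete lattice that has nonempty chain-subcomplete values and no fixed point. We give an application to partially quasi-supermodular games.
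\end{abstract}

\section{Introduction}
One attraction of the order-theoretical approach to Nash equilibria is that it is explicit. Tarski \cite{Tar} gives a formula for the largest fixed point of an increasing map. Veinott \cite{Vei} and Zhou \cite{Zho} treat best reply correspondences through their largest and least selections. No arbitrary choice is made. Yu \cite{Yu} weakens the hypotheses of these theorems, and of their analogs for posets, by arguments that use the axiom of choice. We determine how far this use can be reduced. The answer differs between Yu's two theorems on lattices, although both are derived in \cite{Yu} from one general statement.

\subsection*{Notation}
We work in $\ZF$ unless otherwise stated. We write $\AC$ for the axiom of choice and $\DC$ for dependent choice. The principle $\DC_{<\lambda}$ is $\DC_\kappa$ for all infinite cardinals $\kappa<\lambda$ (see \cite[Ch.~8]{JeAC}), so $\DC_{<\omega_1}$ is $\DC$.

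The remaining notation follows \cite{Yu}. The least and largest elements of a poset are $\0$ and $\1$. An inequality between subsets is meant to hold for all pairs of their elements. For a correspondence $F:X\to2^X$ on a poset, put $\Fix(F)=\{x:x\in F(x)\}$. Let $A_F$ (resp.\ $B_F$) be the set of $x$ such that $F(x)$ has an element $\ge x$ (resp.\ $\le x$). If $X$ is a complete lattice and $h\in X$, then $F^h$ is the correspondence $x\mapsto F(x)\cap[h,\1]$ on $[h,\1]$.

\subsection*{Fixed point theorems on lattices}
Let $X$ be a nonempty complete lattice and let $F:X\to2^X$ be a correspondence.

\begin{df}[\cite{Vei}, {\cite[Definitions 2.1 and 2.3]{Yu}}]
Let $x<x'$, $y\in F(x)$ and $y'\in F(x')$ be arbitrary. We call $F$
\begin{enumerate}
\item \emph{lower V-ascending} if always $y\wedge y'\in F(x)$;
\item \emph{upper V-ascending} if always $y\vee y'\in F(x')$;
\item \emph{upper C-ascending} if $F(x')$ always has an element $\ge y\vee y'$.
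\end{enumerate}
It is \emph{V-ascending} if the first two conditions hold, and \emph{ascending} if they also hold for $x=x'$.
\end{df}

\begin{df}
A poset is \emph{chain-bounded above} if its nonempty chains have upper bounds. It is \emph{chain-complete downwards} if they have infima. It is \emph{chain-complete} if all its chains, including the empty one, have suprema. A subset of $X$ is \emph{chain-subcomplete downwards} (resp.\ \emph{upwards}) if it contains $\inf_XC$ (resp.\ $\sup_XC$) for each of its nonempty chains $C$. It is \emph{chain-subcomplete} if both hold.
\end{df}

The Veinott--Zhou theorem says that $\Fix(F)$ is a nonempty complete lattice when $F$ is ascending and its values are nonempty subcomplete sublattices. It holds in $\ZF$: the supremum in $\Fix(F)$ of a subset $S$ is the least fixed point of the increasing map $\min F^h$, where $h=\sup_XS$. Yu proves two generalizations in $\ZFC$. The first one extends \cite{Yu2}.

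\begin{ft}[{\cite[Theorem 1.8]{Yu}}]\label{ft:V}
If $F$ is V-ascending and its values are nonempty, chain-complete downwards and chain-bounded above, then $\Fix(F)$ is a nonempty complete lattice.
\end{ft}

\begin{ft}[{\cite[Theorem 2.7]{Yu}}]\label{ft:C}
If $F$ is lower V-ascending and upper C-ascending, and its values are nonempty, chain-subcomplete downwards and chain-bounded above, then $\Fix(F)$ is a nonempty complete lattice.
\end{ft}

We regard each Fact as a single statement about all $X$ and $F$. Our first result shows that Fact \ref{ft:C} cannot be proved from anything weaker than $\AC$, even if the hypothesis on the values is strengthened.

\begin{thm}\label{thm:C}
The following are equivalent over $\ZF$.
\begin{enumerate}
\item $\AC$.
\item Fact \ref{ft:C}.
\item On a nonempty complete lattice, every lower V-ascending and upper C-ascending correspondence with nonempty chain-subcomplete values has a largest fixed point.
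\end{enumerate}
\end{thm}

Let $\CL$ be the statement that \emph{every chain-complete lattice is complete}. It is a classical theorem of $\ZFC$, see \cite{Mar}. Our second result shows that it can replace every use of Zorn's lemma in the proof of Fact \ref{ft:V}, although the values there need not be lattices.

\begin{thm}\label{thm:V}
The following are equivalent over $\ZF$.
\begin{enumerate}
\item $\CL$.
\item Fact \ref{ft:V}.
\item On a nonempty complete lattice, every ascending correspondence with nonempty chain-subcomplete values has a largest fixed point.
\end{enumerate}
\end{thm}

The third result separates these levels. It also gives a lower bound for the mere existence of a fixed point.

\begin{thm}\label{thm:models}
Let $\lambda$ be an infinite regular cardinal in a ground model of $V=L$. Each statement below holds in some inner model of $\ZF+\DC_{<\lambda}$ of a cardinal-preserving generic extension, provided in the first case that $\lambda$ is uncountable.
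\begin{enumerate}
\item\label{it:M} On some power set lattice there is an ascending correspondence with nonempty chain-subcomplete values and with no fixed point.
\item\label{it:N} $\CL$ holds, and some $\lambda$-sequence of nonempty sets has no choice function.
\end{enumerate}
\end{thm}

Assume that $\ZF$ is consistent, and take $\lambda=\omega_1$. Then $\ZF+\DC$ does not prove even the existence part of Facts \ref{ft:V} and \ref{ft:C}. Moreover, Fact \ref{ft:V} and $\DC$ together do not imply Fact \ref{ft:C}. Thus the full axiom of choice enters exactly when the upper V-ascending condition is relaxed to the upper C-ascending one. The case $\lambda=\omega$ shows that Fact \ref{ft:V} does not imply countable choice.

\subsection*{Fixed point theorems on posets}
The theorems of Abian and Brown \cite[Thm.~2]{AB} and of Markowsky \cite[Thm.~9]{Mar} also hold in $\ZF$. One iterates the given map transfinitely, and the iteration stops by Hartogs's theorem. Yu proves the following multivalued forms in $\ZFC$. Here $X$ is a nonempty poset and $F:X\to2^X$.

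\begin{ft}[{\cite[Theorem 6.1]{Yu}}]\label{ft:AB}
Suppose that nonempty well-ordered subsets of $X$ have suprema and that $A_F\ne\emptyset$. Suppose that $F(x)$ contains an upper bound on $f(C)$ whenever $f$ is a selection of $F$ on a nonempty well-ordered subset $C<x$. Then $\Fix(F)\neq\emptyset$.
\end{ft}

\begin{ft}[{\cite[Theorem 6.2]{Yu}}]\label{ft:Mar}
Suppose that $X$ is chain-complete and that
\begin{itemize}
\item[$(*)$] whenever $U<x<V$ with $U$ a chain, and $f,g$ are selections of $F$ on $U,V$ with $f(U)\le g(V)$, some $y\in F(x)$ satisfies $f(U)\le y\le g(V)$.
\end{itemize}
(The sets $U,V$ may be empty.) Then $\Fix(F)$ is chain-complete, and its least element is a lower bound on $B_F$.
\end{ft}

\begin{thm}\label{thm:posets}
Over $\ZF$, Fact \ref{ft:AB} is equivalent to $\AC$, and Fact \ref{ft:Mar} implies countable choice. Fact \ref{ft:Mar} fails, on a complete lattice, in the models of $\CL+\DC_{<\lambda}$ constructed for Theorem \ref{thm:models}.
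\end{thm}

We do not determine the exact strength of Fact \ref{ft:Mar}. Section \ref{sec:game} treats Yu's equilibrium theorem \cite[Theorem 7.6]{Yu}. Although it was deduced from Fact \ref{ft:C}, it follows from $\CL+\DC$. One of its hypotheses can be removed, and the resulting theorem is equivalent to $\CL+\DC$.

\subsection*{Earlier work on choice}
Many restricted forms of Zorn's lemma are equivalent to $\AC$, see \cite{HR,RR}. Abian \cite{Abi} proves such an equivalence for a fixed point theorem on single-valued maps, and Brunner \cite{Bru} relates Ekeland's principle to $\DC$. Our two derivations of $\AC$ use the standard poset of injective transfinite sequences. The additional step is to realize it inside a monotone correspondence on a complete lattice.

There are known models without $\AC$ in which all sets are generated from singletons by well-ordered unions \cite{Bla,Git}. They satisfy $\CL$ by Lemma \ref{lm:ind}. The model of Section \ref{sec:N} is a variant of those of Feferman \cite{Fef} and Blass \cite{Bla}. The correspondence of Section \ref{sec:M} follows the pattern by which Davis \cite{Dav} turns a gap into a map without fixed points. In $\ZFC$, ascending correspondences without fixed points on complete lattices appear in \cite{DLPW}; by Fact \ref{ft:V}, their values cannot all be chain-subcomplete. We know of no earlier study of the choice strength of Yu's theorems.

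\section{C-ascending correspondences}\label{sec:C}
For a set $A$, let $\theta$ be the least ordinal that does not inject into $A$. Let $P(A)$ be the set of injective maps from ordinals to $A$. We identify each map with its graph, a subset of $\theta\times A$.

\begin{proof}[Proof of Theorem \ref{thm:C}]
The implication $1\Rightarrow2$ is Yu's theorem, and $2\Rightarrow3$ is immediate. Assume that some set $A$ cannot be well-ordered. We refute the third statement.

Let $Y$ be the disjoint union of $A$ and $\theta\times A$. Let $X$ consist of $Y$ and of all well-orderable subsets of $Y$, ordered by inclusion. This family is closed under intersections, so it is a complete lattice with $\1=Y$. For $p\in P(A)$, put $\hat p=p\cup\ran p\in X\setminus\{\1\}$. Define
\[
F(x)=\begin{cases}
2^{x\cap A},&x\ne\1,\\
\{\hat p:p\in P(A)\},&x=\1.
\end{cases}
\]

For $x\neq\1$, the value $F(x)$ is a closed interval of $X$, so it is chain-subcomplete. One has $\hat p\subset\hat q$ exactly when $q$ extends $p$. Hence a nonempty chain in $F(\1)$ has a least element, and its union is again of the form $\hat p$. Thus $F(\1)$ is chain-subcomplete too.

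Let $x<x'$, $y\in F(x)$ and $y'\in F(x')$. Then $x\ne\1$, so $y\cap y'\in F(x)$. If $x'\ne\1$, then $y\cup y'\in F(x')$. If $x'=\1$, write $y'=\hat p$. The set $y\setminus\ran p$ is a well-orderable subset of $A$. Appending an enumeration of it to $p$ gives $q\in P(A)$ with $\hat q\supset y\cup y'$. Therefore $F$ is lower V-ascending and upper C-ascending.

The fixed points of $F$ are exactly the well-orderable subsets of $A$. None of them is the largest.
\end{proof}

\section{V-ascending correspondences}\label{sec:V}
We replace Zorn's lemma by an induction principle.

\begin{df}
A family $\mathcal J\subset2^A$ is \emph{inductive} if it contains $\emptyset$, contains $B\cup\{a\}$ whenever $B\in\mathcal J$ and $a\in A$, and contains the union of each of its nonempty chains. Let $W(A)$ be the smallest inductive family on $A$.
\end{df}

\begin{lm}\label{lm:ind}
The family $W(A)$ is closed under subsets and finite unions. The principle $\CL$ holds if and only if $A\in W(A)$ for every set $A$, that is, every inductive family on $A$ contains $A$.
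\end{lm}
\begin{proof}
For $C\subset A$, the family $\{B\subset A:B\cap C\in W(A)\}$ is inductive. For $C\in W(A)$, so is $\{B\subset A:B\cup C\in W(A)\}$. Both therefore contain $W(A)$, which proves the first assertion. In particular, $W(A)$ is a chain-complete lattice. Under $\CL$ it has a largest element. This element contains every singleton, so it is $A$.

Conversely, let $A$ be a subset of a chain-complete lattice. The subsets of $A$ that have a supremum form an inductive family. If $A\in W(A)$, then $A$ has a supremum.
\end{proof}

\begin{lm}\label{lm:least}
Assume $\CL$. Let $F$ be a lower V-ascending correspondence on a nonempty complete lattice $X$. If its values are nonempty and chain-complete downwards, then $F$ has a least fixed point.
\end{lm}
\begin{proof}
Let $b=\inf_XB_F$. We first prove $b\in B_F$. Assume the contrary, so that $b<B_F$. Put $Y=\bigcup_{x\in B_F}F(x)$. Then $w\wedge y\in F(b)$ for all $w\in F(b)$ and $y\in Y$.

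Fix $z\in F(b)$. Let $\mathcal J$ be the family of $Z\subset Y$ for which
\[
\{w\in F(b):w\le Z\cup\{z\}\}
\]
has a largest element, denoted by $m(Z)$. One has $m(\emptyset)=z$, and $m(Z\cup\{y\})=m(Z)\wedge y$ for $Z\in\mathcal J$ and $y\in Y$. For a nonempty chain $\cC\subset\mathcal J$, the elements $m(Z)$ with $Z\in\cC$ form a chain, and its infimum in $F(b)$ is $m(\bigcup\cC)$. So $\mathcal J$ is inductive, and $m(Y)$ exists by Lemma \ref{lm:ind}. Every $x\in B_F$ lies above an element of $Y$. Hence $m(Y)\le b$ and $b\in B_F$, a contradiction.

Now take $y\in F(b)$ with $y\le b$. If $y<b$, then $w\wedge y\in F(y)$ for any $w\in F(y)$. This gives $y\in B_F$, contrary to $y<b$. Thus $b\in\Fix(F)$. It is the least fixed point because $\Fix(F)\subset B_F$.
\end{proof}

The values in Fact \ref{ft:V} are only chain-bounded above, so they offer no canonical upper bounds. We use that hypothesis only for chains of fixed points, and run the induction inside $\Fix(F)$.

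\begin{proof}[Proof of Theorem \ref{thm:V}]
The implication $2\Rightarrow3$ is immediate. For $3\Rightarrow1$, consider the constant correspondence on $2^A$ with value $W(A)$. It is ascending by Lemma \ref{lm:ind}, and its value is chain-subcomplete. A largest fixed point must be $A$, so $A\in W(A)$.

Assume $\CL$, and let $F$ be as in Fact \ref{ft:V}. By Lemma \ref{lm:least}, the poset $\Fix(F)$ has a least element. Let $S\subset\Fix(F)$ be either a pair or a nonempty chain. We show that $\sup_{\Fix(F)}S$ exists. Put $h=\sup_XS$. We may assume $h\notin\Fix(F)$, so that $S<h$. As $F$ is upper V-ascending,
\begin{equation}\label{eq:join}
z\vee s\in F(x)\qquad\text{for all }x\ge h,\ z\in F(x),\ s\in S.
\end{equation}

Fix $x\ge h$ and $z\in F(x)$. If $S=\{s,s'\}$, then $z\vee s\vee s'\in F^h(x)$. If $S$ is a chain, then $\{z\vee s:s\in S\}$ is a chain in $F(x)$. It has an upper bound in $F(x)$, which lies in $F^h(x)$. In both cases $F^h(x)\ne\emptyset$.

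Let $C$ be a nonempty chain in $F^h(x)$, and let $m=\inf_{F(x)}C$. For $s\in S$, the element $m\vee s$ is a lower bound on $C$, and it is in $F(x)$ by \eqref{eq:join}. So $s\le m$. Hence $m\in F^h(x)$, and $F^h(x)$ is chain-complete downwards.

The correspondence $F^h$ is lower V-ascending. By Lemma \ref{lm:least}, the set $\Fix(F^h)=\Fix(F)\cap[h,\1]$ has a least element, which is $\sup_{\Fix(F)}S$.

It follows that the subsets of $\Fix(F)$ having a supremum in $\Fix(F)$ include $\emptyset$ and are closed under adding a point and under unions of chains. By Lemma \ref{lm:ind}, every subset has a supremum. So $\Fix(F)$ is a complete lattice.
\end{proof}

\begin{rk}
Under $\DC$, Fact \ref{ft:V} yields a non-measurable set, by Sierpi\'nski's classical argument. Suppose that all subsets of $[0,1]^2$ are Lebesgue measurable. Let $Z$ be the union of a chain of null subsets of $[0,1]$. For $x,y\in Z$, write $x\preceq y$ if every member of the chain containing $y$ contains $x$. The sections $\{x:x\preceq y\}$ are null, so the relation $\preceq$ is null by Fubini's theorem. This relation and its converse cover $Z^2$, so $Z$ is null. The null sets therefore form an inductive family omitting $[0,1]$, and $\CL$ fails.
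\end{rk}

Even with $\AC$, the monotonicity hypothesis of Fact \ref{ft:C} cannot be combined with the hypothesis on the values in Fact \ref{ft:V}.

\begin{eg}
Let $K$ be any meet-semilattice with $\0$ and $\1$. Embed it, by principal down-sets, in the complete lattice $X$ of its nonempty down-sets. Put
\[
F(x)=\{\0\}\cup\{y\in X:x\le k\le y\text{ for some }k\in K\}.
\]
Each value contains $\1$ and is closed under finite meets and arbitrary joins, so it is a complete lattice. For $x\le x'$ one has $F(x')\subset F(x)$. Hence $F$ is lower V-ascending and upper C-ascending. But $\Fix(F)=K$, which need not be a lattice.
\end{eg}

\section{A correspondence without fixed points}\label{sec:M}
In this section and the next, we add Cohen reals to $L$ with finite conditions. This forcing has the countable chain condition (ccc), so it preserves cardinals and cofinalities. We use the following standard facts, see \cite[Chs.~13--15]{Je} and \cite{Sol}.

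\begin{ft}\label{ft:HOD}
In a model of $\ZFC$, let $\mathcal P$ be a class definable from a set $a$. The sets hereditarily definable from $a$, ordinals and finitely many members of $\mathcal P$ form an inner model of $\ZF$. If this model is closed under sequences of length $<\lambda$, then it satisfies $\DC_{<\lambda}$.
\end{ft}

Let $\lambda$ be regular and uncountable. Call a set \emph{small} if its cardinality is less than $\lambda$. Let $G=(c_i)_{i\in\lambda\times\lambda}$ be a family of Cohen reals generic over $L$. Put
\[
S_\alpha=\{c_{(\alpha,\xi)}:\xi<\lambda\},\qquad \vec S=(S_\alpha)_{\alpha<\lambda},\qquad S=\bigcup_{\alpha<\lambda}S_\alpha.
\]
The sets $S_\alpha$ are pairwise disjoint. Let $\cM\subset L[G]$ be the model of Fact \ref{ft:HOD} for $a=\vec S$ and the class of sequences of ordinals of length $<\lambda$. By regularity, fewer than $\lambda$ such sequences can be coded by one. So $\cM$ is closed under sequences of length $<\lambda$, and it satisfies $\DC_{<\lambda}$.

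\begin{lm}\label{lm:delta}
For every $z\in\cM$ there is a small $D_0\subset S$ with the following property. If $Q$ is a nonempty family of small subsets of $S$, definable in $\cM$ from $z,D_0,\vec S$ and ordinals, then $D\cap D'\subset D_0$ for some (possibly equal) $D,D'\in Q$.
\end{lm}
\begin{proof}
By the ccc, a sequence of ordinals of length $<\lambda$ has a name in $L$ that involves a small set of indices. So there is a small $J\subset\lambda\times\lambda$ in $L$ such that $z$ is definable in $L[G]$ from $\vec S$, $G|_J$ and ordinals. Put $D_0=\{c_i:i\in J\}$. Any $Q$ as in the statement is also definable in $L[G]$ from $\vec S$, $G|_J$ and ordinals. Using that definition, let $\psi(K)$ be the formula
\[
\text{``some member of $Q$ is contained in $\{c_i:i\in K\}$''}.
\]
By the ccc again, $\psi(K)$ holds for some small $K\supset J$ in $L$. It is forced by a condition $p$ in the generic filter. After enlarging $K$, all indices occurring in $p$ lie in $K$.

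In $L$, take permutations $\pi_n$ ($n<\omega$) of $\lambda\times\lambda$ that preserve each row $\{\alpha\}\times\lambda$ and fix $J$ pointwise, such that the sets $\pi_n(K\setminus J)$ are disjoint from each other and from $K$. They fix the canonical names of $\vec S$ and $G|_J$. Hence $\pi_np$ forces $\psi(\pi_nK)$. Every condition extending $p|_J$ is compatible with all but finitely many $\pi_np$. By genericity, some $\pi_np$ is in the generic filter. Then $\psi(K)$ and $\psi(\pi_nK)$ both hold, and $K\cap\pi_nK=J$.
\end{proof}

From now on we work in $\cM$. Let $Z_\alpha$ be the set of small subsets of $S_\alpha$, and let $y\subset Z_\alpha$ be upward closed under inclusion. A \emph{support} of $y$ is a small $D\subset S$ such that $T\cap D\in y$ for every $T\in y$. A small superset of a support is again a support. Define
\[
L_\alpha=\{y\subset Z_\alpha: y\text{ is upward closed and has a support},\ y\neq\emptyset,\ \emptyset\notin y\}.
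\]
It contains $\{T\in Z_\alpha:c\in T\}$ for each $c\in S_\alpha$, and it is a sublattice of $2^{Z_\alpha}$.

\begin{lm}\label{lm:chain}
The sublattice $L_\alpha$ is chain-subcomplete in $2^{Z_\alpha}$.
\end{lm}
\begin{proof}
Let $\cC\subset L_\alpha$ be a nonempty chain, with union $u$ and intersection $v$. Both are upward closed and omit $\emptyset$. Take $D_0$ from Lemma \ref{lm:delta} for $z=\cC$. It suffices to show that $v\ne\emptyset$ and that $D_0$ supports $u$ and $v$.

We claim that $D_0\cap S_\alpha\in v$. Otherwise, apply Lemma \ref{lm:delta} to the family of supports of those members of $\cC$ that omit $D_0\cap S_\alpha$. We obtain two such members $y,y'$ with supports $D,D'$ satisfying $D\cap D'\subset D_0$. As $\cC$ is a chain, we may assume $y\subset y'$. For $T\in y$ one has $T\cap D\in y'$, and then $T\cap D\cap D'\in y'$. Hence $D_0\cap S_\alpha\in y'$, a contradiction.

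Suppose that $D_0$ does not support $u$. Then there are triples $(y,T,D)$ such that
\[
y\in\cC,\quad D\text{ supports }y,\quad T\subset D,\quad T\in y,\quad T\cap D_0\notin u.
\]
Apply Lemma \ref{lm:delta} to the family of their third entries. We obtain two such triples $(y,T,D)$ and $(y',T',D')$ with $D\cap D'\subset D_0$. By symmetry, we may assume $y\subset y'$. Then $T\in y'$, so $T\cap D'\in y'$. Since $T\cap D'\subset T\cap D_0$, we get $T\cap D_0\in y'\subset u$, a contradiction.

Suppose that $D_0$ does not support $v$. Then there are triples with
\[
y\in\cC,\quad D\text{ supports }y,\quad T\subset D,\quad T\in v,\quad T\cap D_0\notin y.
\]
Again take two of them with $D\cap D'\subset D_0$. This time we label them so that $y'\subset y$. From $T\in v\subset y'$ we get $T\cap D'\in y'$. Hence $T\cap D_0\in y'\subset y$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:models}, Part \ref{it:M}]
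Let $X=\prod_{\alpha<\lambda}2^{Z_\alpha}$, which is the power set of the disjoint union of the $Z_\alpha$. For $x\in X$, call $\alpha$ \emph{low} if there is no $y\in L_\alpha$ with $y\subset x_\alpha$. Call it \emph{high} if there is no $y\in L_\alpha$ with $x_\alpha\subset y$.

Every $x$ has a low or a high index. Indeed, take $D_0$ from Lemma \ref{lm:delta} for $z=x$, and take $\alpha$ with $D_0\cap S_\alpha=\emptyset$. Suppose that $\alpha$ is neither low nor high. Apply the lemma to the family of common supports of pairs $y,y'\in L_\alpha$ with $y\subset x_\alpha\subset y'$. We obtain two such pairs, with supports $D,D'$ satisfying $D\cap D'\subset D_0$. Let $y$ be the lower member of the first pair and $y'$ the upper member of the second. Then $y\subset y'$. For $T\in y$ we get $\emptyset=T\cap D\cap D'\in y'$, a contradiction.

If $x$ has a low index, let $\alpha(x)$ be the least one and put
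\[
F(x)=\prod_{\beta\le\alpha(x)}L_\beta\times\prod_{\beta>\alpha(x)}\{\emptyset\}.
\]
Otherwise, let $\alpha(x)$ be the least high index and put
\[
F(x)=\prod_{\beta\le\alpha(x)}L_\beta\times\prod_{\beta>\alpha(x)}\{Z_\beta\}.
\]
The values are nonempty, because $\cM$ is closed under sequences of length $<\lambda$. They are chain-subcomplete by Lemma \ref{lm:chain}. Since $x_{\alpha(x)}\notin L_{\alpha(x)}$, there is no fixed point.

Let $x\le x'$. An index that is low for $x'$ is low for $x$, and an index that is high for $x$ is high for $x'$. So there are three cases: both points have a low index and $\alpha(x)\le\alpha(x')$; only $x$ has one; or neither has one and $\alpha(x')\le\alpha(x)$. In each case, the $\beta$-th factor of $F(x)$ comes no later than that of $F(x')$ in the list $\{\emptyset\},L_\beta,\{Z_\beta\}$. As $L_\beta$ is a sublattice, $F$ is ascending.
\end{proof}

\section{Chain induction without choice}\label{sec:N}
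Let $\lambda$ be any infinite regular cardinal, and let $G:\lambda\times\omega\to\{0,1\}$ be Cohen generic over $L$. For $\alpha<\lambda$, put $G_\alpha=G|_{\alpha\times\omega}$. Let $E_\alpha$ be the set of maps $\alpha\times\omega\to\{0,1\}$ that differ from $G_\alpha$ at finitely many points, and let $E=(E_\alpha)_{\alpha<\lambda}$. Let $\cN\subset L[G]$ be the model of Fact \ref{ft:HOD} for $a=E$ and $\mathcal P=\bigcup_\alpha E_\alpha$.

For $\beta\le\alpha$, each member of $E_\beta$ is definable from ordinals and any one member of $E_\alpha$. So for $x\in\cN$ there is a least $\alpha<\lambda$ such that $x$ is definable in $L[G]$ from $E$, ordinals and one (equivalently, any) member of $E_\alpha$. Denote it by $\rho(x)$. The class function $\rho$ is definable from $E$, so its restriction to any set in $\cN$ belongs to $\cN$. For every function $g\in\cN$ and every $x$ in its domain,
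\begin{equation}\label{eq:rank}
\rho(g(x))\le\max\{\rho(g),\rho(x)\}.
\end{equation}

\begin{lm}\label{lm:flip}
If $e\in E_\alpha$, then $\rho(e)=\alpha$.
\end{lm}
\begin{proof}
Otherwise $G_\alpha$ is definable from $E$, $G_\beta$ and ordinals for some $\beta<\alpha$. A finite condition $p\subset G$ forces that this definition is correct. Let $G'$ be obtained by changing $G$ at one point $(\beta,n)$ outside the domain of $p$. Then $G'$ is generic and extends $p$. It gives the same model $L[G]$, the same $E$ and the same $G_\beta$. The definition thus yields both $G_\alpha$ and $G'_\alpha$, which are different.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:models}, Part \ref{it:N}]
If $g\in\cN$ were a choice function for $E$, then Lemma \ref{lm:flip} and \eqref{eq:rank} would give $\alpha\le\rho(g)$ for all $\alpha<\lambda$. So there is none.

Let $\mathcal J$ be an inductive family on a set $A$ in $\cN$. By transfinite induction on initial segments, it contains every well-orderable subset of $A$. The set $A_\alpha=\{x\in A:\rho(x)\le\alpha\}$ is well-ordered by the ordinal codes of definitions from $E$ and $G_\alpha$, and this well-order lies in $\cN$. The chain $(A_\alpha)_{\alpha<\lambda}$ also lies in $\cN$, and its union is $A$. Hence $A\in\mathcal J$, and $\CL$ holds by Lemma \ref{lm:ind}.

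For $\lambda=\omega$, the principle $\DC_{<\lambda}$ is vacuous. Let $\lambda$ be uncountable, and consider in $L[G]$ a sequence of elements of $\cN$ of length $<\lambda$. By regularity, $\rho$ is bounded on its terms by some $\alpha<\lambda$. So the sequence is definable from $E$, $G_\alpha$ and a sequence of ordinals of length $<\lambda$. By the ccc, the latter is definable from ordinals and some $G_\beta$ with $\beta<\lambda$. The given sequence is therefore in $\cN$, and Fact \ref{ft:HOD} applies.
\end{proof}

\section{The Abian--Brown and Markowsky theorems}\label{sec:posets}
We prove the three assertions of Theorem \ref{thm:posets} in turn. The first follows from Yu's theorem and the next lemma.

\begin{lm}
Fact \ref{ft:AB}, even restricted to complete lattices, implies $\AC$.
\end{lm}
\begin{proof}
Assume that $A$ cannot be well-ordered, and let $P=P(A)$ be as in Section \ref{sec:C}. Let $X$ consist of $P$ and of all $x\subset P$ for which $\bigcup_{q\in x}\ran q$ is well-orderable. It is a complete lattice under inclusion. For $p\in P$, put
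\[
y_p=\{p\}\cup\{q\in P:\ran q\subsetneq\ran p\}\in X.
\]
The set $y_p$ determines $p$, its unique member of largest range. Define $F(x)=\{y_p:p\in P\}\setminus\{x\}$. Then $\emptyset\in A_F$ and $\Fix(F)=\emptyset$.

Let $f$ be a selection of $F$ on a well-ordered set $C$, and let $x\in X$. Write $f(c)=y_{p_c}$. The set $B=\bigcup_{c\in C}\ran p_c$ is well-orderable, since it is the image of a subset of $C\times\theta$. Hence $A\setminus B$ is infinite. If $q\in P$ has range $B\cup\{a\}$ with $a\in A\setminus B$, then $y_q\ge f(C)$. Two different points $a$ give different sets $y_q$, and at least one of these lies in $F(x)$. Thus $F$ is a counterexample to Fact \ref{ft:AB}.
\end{proof}

\begin{lm}
Fact \ref{ft:Mar} implies countable choice.
\end{lm}
\begin{proof}
Let $(A_n)_{n<\omega}$ be nonempty sets without a choice function. Let $X=\bigcup_n\prod_{i<n}A_i$, with $s<t$ if $s$ is shorter than $t$. An infinite chain would give a choice function, by evaluating at $i$ its shortest member of length $>i$. So all chains are finite. As the empty sequence is least, $X$ is chain-complete.

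Let $F(s)$ be the nonempty set of sequences whose length exceeds that of $s$ by one. For $s<t$ one has $F(s)<F(t)$, so any $y\in F(x)$ satisfies $(*)$. But $F$ has no fixed point.
\end{proof}

\begin{lm}
In the model $\cN$ of Section \ref{sec:N}, some correspondence on a complete lattice satisfies $(*)$ and has no fixed point.
\end{lm}
\begin{proof}
We work in $\cN$. For every ordinal $\gamma$, the lexicographic order on $\{0,1\}^\gamma$ is a complete chain, since suprema can be defined by recursion. Put $\Lambda=\{0,1\}^\lambda$. For $\gamma<\lambda$, let $H_\gamma$ be the set of $t\in\Lambda$ that have a last entry $1$, at a position less than $\gamma$. We claim that
\begin{equation}\label{eq:eta}
\text{if }A,B\subset H_\gamma\text{ and }A<B,\text{ then }A<h<B\text{ for some }h\in H_{\gamma+1}.
\end{equation}
Let $a$ be the supremum of $\{t|_\gamma:t\in A\}$ in $\{0,1\}^\gamma$. For $t\in B$, the sequence $t|_\gamma$ has an immediate predecessor: replace its last $1$ by $0$ and all later entries by $1$. Hence $a<t|_\gamma$. Let $h$ be $a$ followed by one entry $1$ and then by zeros. This proves \eqref{eq:eta}.

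Let $T=(\Lambda\times\{0,1,2\})\times\bigcup_\alpha E_\alpha$, viewed as an antichain. Let $Y=T\cup\{\bot,\top\}$ be obtained by adding a least and a largest element. The lexicographic product $X=\Lambda\times Y$ is a complete lattice. Put $\pi(t,y)=(t,k)$, where $k$ is $0$, $1$ or $2$ according as $y=\bot$, $y\in T$ or $y=\top$. Then $x<x'$ implies $\pi(x)\ne\pi(x')$. Define
\[
F(x)=\bigcup_{\rho(x)<\alpha<\lambda}\{(h,(\pi(x),e)):h\in H_\alpha,\ e\in E_\alpha\}.
\]
By Lemma \ref{lm:flip}, an element $y$ of the $\alpha$-th set in this union has $\rho(y)\ge\alpha>\rho(x)$. So $F$ has no fixed point.

Let $U,x,V,f,g$ be as in $(*)$, and put $\gamma=\max\{\rho(f),\rho(g)\}$. If $f(u)$ lies in the $\alpha$-th set defining $F(u)$, then \eqref{eq:rank} gives
\[
\rho(u)<\alpha\le\rho(f(u))\le\max\{\gamma,\rho(u)\}.
\]
Hence $\alpha\le\gamma$. The same holds for $g$. So the sets $A$ and $B$ of first coordinates of $f(U)$ and $g(V)$ lie in $H_\gamma$.

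For $u\in U$ and $v\in V$, one has $\pi(u)\ne\pi(v)$. The second coordinates of $f(u)$ and $g(v)$ are therefore incomparable. Since $f(u)\le g(v)$, we conclude that $A<B$. Take $h$ from \eqref{eq:eta}, an ordinal $\alpha<\lambda$ exceeding $\gamma$ and $\rho(x)$, and $e\in E_\alpha$. Then $y=(h,(\pi(x),e))$ is in $F(x)$, and $f(U)\le y\le g(V)$.
\end{proof}

\section{Application to games}\label{sec:game}
Consider a game with a nonempty set $N$ of players, nonempty complete lattices $S_i$ of strategies, and payoffs $f_i:S=\prod_jS_j\to\R$. Let $R_i(x)$ be the set of maximizers of $f_i(\cdot,x_{-i})$.

\begin{df}
The game is \emph{admissible} if the following hold for every $i\in N$ and every $x\in S$, where $f=f_i(\cdot,x_{-i})$.
\begin{enumerate}[label=(\alph*)]
\item\label{it:pq} If $f(y')\ge f(y\vee y')$, then $f(u)\ge f(y)$ for some $u\le y\wedge y'$. The same holds with both payoff inequalities strict.
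\item\label{it:sc} If $y\ge y'$ and $f(y)\ge f(y')$, then $f_i(y,z_{-i})\ge f_i(y',z_{-i})$ for all $z\ge x$. The same holds with both payoff inequalities strict.
\item\label{it:up} Every nonempty chain $C\subset S_i$ satisfies $f(\sup C)\ge\inf_{c\in C}\sup_{y\in C,\,y\ge c}f(y)$.
\item\label{it:down} Every nonempty chain $C\subset S_i$ has a lower bound $b$ with $f(b)\ge\sup_{c\in C}\inf_{y\in C,\,y\le c}f(y)$.
\end{enumerate}
\end{df}

Condition \ref{it:pq} is Yu's partial quasi-supermodularity, Condition \ref{it:sc} is the single crossing property \cite{MS}, and Condition \ref{it:up} is upward upper semicontinuity. Yu \cite[Theorem 7.6]{Yu} assumes \ref{it:pq}, \ref{it:sc}, \ref{it:down}, and for each $f$ one of two alternatives. The first is \ref{it:up} together with join-superextremality, which asks that always $f(y\wedge y')\ge\min\{f(y),f(y')\}$ or $f(y\vee y')\ge f(y)$. The second is upper semicontinuity in the interval topology. It implies \ref{it:up}, because a chain converges to its supremum in that topology. So all these games are admissible. Yu's conclusion is that their Nash equilibria form a nonempty complete lattice.

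\begin{thm}\label{thm:game}
The following hold over $\ZF$.
\begin{enumerate}
\item $\DC$ holds if and only if every admissible game with at most countably many players has a Nash equilibrium.
\item $\CL+\DC$ holds if and only if the Nash equilibria of every admissible game form a nonempty complete lattice.
\item The statement of \cite[Theorem 7.6]{Yu} implies $\CL$ and follows from $\CL+\DC$.
\end{enumerate}
\end{thm}

The first part contrasts with Part \ref{it:M} of Theorem \ref{thm:models}. Real payoffs allow us to use the following principle, whose proof needs only $\DC$.

\begin{ft}[Brezis--Browder, \cite{BB}]\label{ft:BB}
Let $P$ be a poset in which every increasing sequence has an upper bound. Let $\varphi:P\to\R$ be increasing and bounded above. Then above each point of $P$ there is $q$ such that $\varphi(r)=\varphi(q)$ for all $r\ge q$.
\end{ft}

Composing payoffs with $\arctan$ preserves admissibility, so we may assume them bounded when applying Fact \ref{ft:BB}. For $f=f_i(\cdot,x_{-i})$, call $y\in S_i$ \emph{safe at $x$} if $f(y\vee w)\ge f(w)$ for all $w\in S_i$. The safe strategies include $\0$ and are closed under binary joins. By \ref{it:up}, they are closed under suprema of chains. The function $f$ is increasing on them. By \ref{it:sc}, a strategy safe at $x$ is safe at every $z\ge x$. Finally, the strict form of \ref{it:pq} shows that
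\begin{equation}\label{eq:record}
\text{if }f(u)\le f(y)\text{ for all }u\le y,\text{ then }y\text{ is safe at }x.
\end{equation}
In particular, every member of $R_i(x)$ is safe at $x$.

\begin{lm}\label{lm:BR}
Assume $\DC$. In an admissible game, every $R_i(x)$ is nonempty.
\end{lm}
\begin{proof}
Apply Fact \ref{ft:BB} to $f$ on the strategies safe at $x$, and let $q$ be the resulting point. Let $y\in S_i$. Order $S_i$ anew, by $v\preceq u$ if $u\le v$ and $f(u)\ge f(v)$. By \ref{it:down}, every $\preceq$-increasing sequence has an upper bound. Fact \ref{ft:BB} gives $r$ with $f(r)\ge f(y)$ and with $f(u)\le f(r)$ for all $u\le r$. By \eqref{eq:record}, $r$ is safe, and hence so is $q\vee r$. Therefore $f(q)=f(q\vee r)\ge f(r)\ge f(y)$, and $q\in R_i(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:game}]
The theorem follows from four steps.

\emph{Step 1: existence from $\DC$.} Let $N\subset\omega$. Let $K$ be the set of $x\in S$ such that each $x_i$ is safe at $x$. It contains $\0$ and is closed under suprema of increasing sequences. The function
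\[
\varphi(x)=\sum_{i\in N}2^{-i}\arctan f_i(x_i,\1_{-i})
\]
is increasing on $K$, because the coordinates of a point of $K$ are safe at $\1$. Let $x\in K$ be given by Fact \ref{ft:BB}.

Suppose that $x_i\notin R_i(x)$ for some $i$. Take $w\in R_i(x)$ by Lemma \ref{lm:BR}. As $x_i$ is safe, $y=x_i\vee w$ lies in $R_i(x)$. Hence $x'=(y,x_{-i})$ is in $K$, and $x'\ge x$. The strict form of \ref{it:sc} gives $\varphi(x')>\varphi(x)$, a contradiction. So $x$ is an equilibrium.

\emph{Step 2: lattice structure from $\CL+\DC$.} Now $N$ is arbitrary. Let $x\le x'$, $y\in R_i(x)$ and $y'\in R_i(x')$. As in \cite{Yu}, one has
\begin{equation}\label{eq:BR}
y\vee y'\in R_i(x'),\qquad u\le y\wedge y'\text{ for some }u\in R_i(x).
\end{equation}
The first assertion holds because $y$ is safe at $x'$. For the second, \ref{it:sc} gives $f_i(y',x_{-i})\ge f_i(y\vee y',x_{-i})$, and then \ref{it:pq} applies.

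By \ref{it:up} and \ref{it:down}, the set $R_i(x)$ contains the supremum and a lower bound of each of its nonempty chains. By \eqref{eq:BR} with $x=x'$, it is closed under binary joins. For $b\in B\subset R_i(x)$, the family $\{B'\subset B:b\vee\sup B'\in R_i(x)\}$ is therefore inductive. By Lemma \ref{lm:ind}, $R_i(x)$ is closed under all nonempty suprema.

Let $\Sigma$ be a possibly empty set of equilibria, and put $h=\inf_S\Sigma$. Fix $x\le h$ and $i\in N$. For $\Sigma'\subset\Sigma$, let
\[
R(\Sigma')=\{y\in R_i(x):y\le e_i\text{ for all }e\in\Sigma'\}.
\]
If this set is nonempty, then it has a largest element. We check that the family of $\Sigma'$ with $R(\Sigma')\ne\emptyset$ is inductive. It contains $\emptyset$ by Lemma \ref{lm:BR}. It is closed under adding a point by \eqref{eq:BR}. Along a chain of such sets, the elements $\max R(\Sigma')$ form a chain, which has a lower bound in $R_i(x)$.

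Thus $\phi_i(x)=\max\bigl(R_i(x)\cap[\0,h_i]\bigr)$ exists. By \eqref{eq:BR}, the map $\phi=(\phi_i)_i:[\0,h]\to[\0,h]$ is increasing. By Tarski's theorem, $m=\sup\{x\le h:x\le\phi(x)\}$ is a fixed point of $\phi$, so it is an equilibrium. Every equilibrium $e\le h$ satisfies $e\le\phi(e)$, and hence $e\le m$. So $m$ is the infimum of $\Sigma$ among the equilibria.

\emph{Step 3: $\CL$ is necessary.} For a set $A$, consider one player with strategy lattice $2^A$, whose payoff $f$ is the indicator function of $W(A)$. By Lemma \ref{lm:ind}, $f$ is decreasing. So it is join-superextremal, and \ref{it:down} holds with $b=\emptyset$. Condition \ref{it:up} holds because $W(A)$ is closed under subsets and unions of chains. Condition \ref{it:pq} holds with $u=y\cap y'$: if $f(y')>f(y\cup y')$, then $y'\in W(A)$ and $y\notin W(A)$. Condition \ref{it:sc} is trivial for one player.

The game thus satisfies the hypotheses of \cite[Theorem 7.6]{Yu}. Its set of equilibria is $W(A)$, which has a largest element only if $A\in W(A)$.

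\emph{Step 4: $\DC$ is necessary.} Suppose that $\DC$ fails. Then some relation on a nonempty set $A$ gives every point a successor, but admits no infinite sequence of successive points. Let $P$ be the set of finite sequences in $A$. Put $s\prec t$ if $s$ is shorter than $t$, $\ran s\subset\ran t$, and each point of $\ran s$ has a successor in $\ran t$. This is a strict partial order, in which any two elements have arbitrarily long common upper bounds.

All chains in $P$ are finite. Indeed, an infinite chain is enumerated by length. The union of its ranges would be a nonempty countable set containing a successor of each of its points. This would give an infinite sequence of successive points.

Consider one player whose strategies are $P$ and the subsets of $P$ that are bounded above, ordered by reverse inclusion. They form a complete lattice. Let $f(\{t:t\preceq s\})$ be the length of $s$, and let $f=0$ on all other strategies.

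Condition \ref{it:pq} is automatic for comparable $y,y'$. If they are incomparable, then $y\wedge y'=y\cup y'$ is bounded in $P$, so $f$ takes arbitrarily large values below $y\wedge y'$. On any chain of strategies, the nonnegative function $f$ vanishes at all but finitely many points. This gives \ref{it:up}, and \ref{it:down} with $b=\inf C$. The game is admissible. Since $f$ is unbounded, it has no equilibrium.
\end{proof}

\begin{thebibliography}{DLPW13}
\bibitem[AB61]{AB} S. Abian and A. B. Brown. A theorem on partially ordered sets, with applications to fixed point theorems. \emph{Canad. J. Math.} 13 (1961), 78--82.
\bibitem[Abi85]{Abi} A. Abian. A fixed point theorem equivalent to the axiom of choice. \emph{Arch. Math. Logik Grundlag.} 25 (1985), 173--174.
\bibitem[BB76]{BB} H. Brezis and F. E. Browder. A general principle on ordered sets in nonlinear functional analysis. \emph{Adv. Math.} 21 (1976), 355--364.
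\bibitem[Bla77]{Bla} A. Blass. A model without ultrafilters. \emph{Bull. Acad. Polon. Sci.} 25 (1977), 329--331.
\bibitem[Bru87]{Bru} N. Brunner. Topologische Maximalprinzipien. \emph{Z. Math. Logik Grundlag. Math.} 33 (1987), 135--139.
\bibitem[Dav55]{Dav} A. C. Davis. A characterization of complete lattices. \emph{Pacific J. Math.} 5 (1955), 311--319.
\bibitem[DLPW13]{DLPW} D. Duffus, C. Laflamme, M. Pouzet and R. Woodrow. Convex sublattices of a lattice and a fixed point property. \emph{Contrib. Discrete Math.} 8 (2013), no.~1, 1--30.
\bibitem[Fef65]{Fef} S. Feferman. Some applications of the notions of forcing and generic sets. \emph{Fund. Math.} 56 (1965), 325--345.
\bibitem[Git80]{Git} M. Gitik. All uncountable cardinals can be singular. \emph{Israel J. Math.} 35 (1980), 61--88.
\bibitem[HR76]{HR} J. M. Harper and J. E. Rubin. Variations of Zorn's lemma, principles of cofinality, and Hausdorff's maximal principle. I. \emph{Notre Dame J. Formal Logic} 17 (1976), 565--588.
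\bibitem[Jec73]{JeAC} T. Jech. \emph{The Axiom of Choice}. North-Holland, 1973.
\bibitem[Jec03]{Je} T. Jech. \emph{Set Theory}. Third edition, Springer, 2003.
\bibitem[Mar76]{Mar} G. Markowsky. Chain-complete posets and directed sets with applications. \emph{Algebra Universalis} 6 (1976), 53--68.
\bibitem[MS94]{MS} P. Milgrom and C. Shannon. Monotone comparative statics. \emph{Econometrica} 62 (1994), 157--180.
\bibitem[RR85]{RR} H. Rubin and J. E. Rubin. \emph{Equivalents of the Axiom of Choice, II}. North-Holland, 1985.
\bibitem[Sol70]{Sol} R. M. Solovay. A model of set-theory in which every set of reals is Lebesgue measurable. \emph{Ann. of Math.} 92 (1970), 1--56.
\bibitem[Tar55]{Tar} A. Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific J. Math.} 5 (1955), 285--309.
\bibitem[Vei92]{Vei} A. F. Veinott, Jr. \emph{Lattice programming}. Unpublished lecture notes, 1992.
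\bibitem[Yu24a]{Yu2} L. Yu. Generalization of Zhou fixed point theorem. arXiv:2407.17884, 2024.
\bibitem[Yu24b]{Yu} L. Yu. Order-theoretical fixed point theorems for correspondences and application in game theory. arXiv:2407.18582, 2024.
\bibitem[Zho94]{Zho} L. Zhou. The set of Nash equilibria of a supermodular game is a complete lattice. \emph{Games Econom. Behav.} 7 (1994), 295--300.
\end{thebibliography}
\end{document}
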